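# The Exact Worst-Case Exponent of Point-Based Upper Bounds for Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized partially observable Markov decision process (Dec-POMDP) can be solved by heuristic search over occupancy states. The search stores upper bounds at finitely many points and extends them using convexity, feature maps and total-variation error terms. We determine the worst-case exponent of the number of points this requires. We allow arbitrary points, and any interpolation rule that is valid for all Dec-POMDPs with the same agents, states and reward range $\|r\|$.

Consider horizon $T$ and $n\ge2$ agents, each with at least two actions and two observations. Let $\Pi_t$ be the number of joint policies of length $t$. For $0<\alpha<1$, a budget of $\Pi_t^{\alpha+o(1)}$ points at step $t$ always allows the optimal value to be certified within $(1-\psi_n(\alpha))(T-t)\|r\|$, where $\psi_n(\alpha)=m\alpha^n+(1-m\alpha)^n$ and $m=\lfloor1/\alpha\rfloor$. We construct Dec-POMDPs, independent of $t$ and $T$, that show this coefficient is optimal. For two agents and error $\epsilon\|r\|$ with $0<\epsilon\le1/2$, the worst-case exponent of the total number of points, in base $\Pi_{T-1}$, is exactly $(1+\sqrt{1-2\epsilon})/2$.

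## 1 Introduction

Dec-POMDPs describe teams whose members share a reward but act on private observations. Finite-horizon planning for them is NEXP-complete [Bernstein *et al.*, 2002]. A search that builds policies forward in time [Szer *et al.*, 2005] has $\Pi_t$ nodes at depth $t$, one for each partial joint policy. Any gain over exhaustive search comes from bounding the values of many nodes at once.

Dibangoye *et al.* [2013] gave a general way to do so. They summarize a partial policy by its *occupancy state*, the distribution it induces over states and joint histories. They prove that the optimal value is convex in this distribution, replace histories by features, and bound the resulting error with the Hajnal measure, or total variation distance. Their algorithm, FB-HSVI, uses these facts to transfer bounds from visited occupancy states to unvisited ones. One could hope to improve it through better features, better interpolation, or a better choice of points.

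We find the worst-case limit of all such improvements together, for interpolation rules that use only the stored points and the reward range. For $0<\alpha<1$, define

$$\psi_n(\alpha)=m\alpha^n+(1-m\alpha)^n,\qquad m=\lfloor1/\alpha\rfloor .$$

For $n\ge2$, this function is continuous and strictly increasing. Give the planner about $\Pi_t^\alpha$ points at step $t$, and measure error as a fraction of $(T-t)\|r\|$. We prove three results.

1. Error $1-\psi_n(\alpha)$ is achievable in every Dec-POMDP with at least two actions and observations per agent (Theorem 1).
2. No smaller error can be guaranteed, even if the points have arbitrary dimension and their exact values are supplied (Theorem 2). The hard models do not depend on $t$ or $T$. This is our main result.
3. If the points must instead cover the reachable occupancy states in the Hajnal measure, the worst-case radius is $1-\alpha^n$ (Theorem 3).

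When $1/\alpha$ is an integer, $\psi_n(\alpha)=\alpha^{n-1}$. At these budgets, the best interpolation gains over a Hajnal cover exactly what removing one agent would gain. For a small relative error $\epsilon$, the optimal exponent is $1-\epsilon/n+O(\epsilon^2)$, close to that of exhaustive search.

Section 2 reviews the model and earlier work. Section 3 formalizes point-based planning and proves the upper bound. Section 4 proves the matching lower bound, and Section 5 compares it with Hajnal covers.

## 2 Background and related work

### 2.1 Dec-POMDPs and occupancy states

A Dec-POMDP has a finite state set $S$, an initial distribution $b^0$, and finite action and observation sets $A_i,Z_i$ for each agent $i\in[n]=\{1,\dots,n\}$. We assume throughout that $n\ge2$ and $|A_i|,|Z_i|\ge2$. At steps $0,\dots,T-1$, a joint action $a$ in state $s$ earns $r(s,a)$. The next state and joint observation are then drawn from a distribution depending on $(s,a)$. We write $\|r\|=\max r-\min r$.

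Deterministic policies suffice for optimality, and under them an agent's actions are determined by its observations. We therefore take a history $\theta_i$ to be a sequence of observations. The number of joint policies for steps $0,\dots,t-1$ and the number of local histories at step $t$ are

$$\Pi_t=\prod_i|A_i|^{1+|Z_i|+\dots+|Z_i|^{t-1}},\qquad H_t=\sum_i|Z_i|^t .$$

Note that $\Pi_0=1$ and $\Pi_{t+1}\ge2\Pi_t^2$. Each such policy induces a *reachable occupancy state*, the law of $(s,\theta_1,\dots,\theta_n)$ at step $t$. The Hajnal measure between two distributions is

$$d(\mu,\mu')=\sum(\mu-\mu')^+=1-\sum\min(\mu,\mu').$$

### 2.2 Guarantees and limits for point-based methods

Convex-hull and sawtooth interpolation are standard for POMDPs [Hauskrecht, 2000; Smith and Simmons, 2004]. The cost of point-based planning in that setting is controlled by covering numbers of the reachable beliefs [Hsu *et al.*, 2007]. For Dec-POMDPs, the occupancy-state approach has been extended with error-bounded approximations [Dibangoye *et al.*, 2014], compact bound representations [Dibangoye *et al.*, 2016], and backups that treat one agent at a time [Peralez *et al.*, 2025]. Other upper bounds reveal information to the agents [Oliehoek *et al.*, 2008; Koops *et al.*, 2023].

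Approximate planning remains NEXP-hard [Rabinovich *et al.*, 2003]. This does not determine the number of points, since a single backup is already a hard optimization problem. We know of no earlier determination of the exponent studied here.

The closest structural work compares information structures through local maps and shared randomness. Lehrer *et al.* [2010] do this for common-interest games. Romero *et al.* [2021] do it for constraint satisfaction, and exhibit classes that cannot be approximated by structures of bounded size. We borrow from such comparisons the test problem in which agents must name their positions in a target structure. Our points, however, have unrestricted size, and we must count how many targets one point can serve.

Several other ingredients are known techniques:

- Solving blocks of variables separately is common in exponential-time approximation [Bourgeois *et al.*, 2011].
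- Instances whose small parts are much easier to satisfy than the whole underlie integrality gaps [Charikar *et al.*, 2009].
- Lemma 3 adapts the degree reduction of Trevisan [2001].
- The choice of radius in Lemma 4 is a variant of region growing [Leighton and Rao, 1999].

## 3 Point-based planners as certificates

We first define the object that a point-based planner has produced when it stops, and then construct a small one.

### 3.1 Preliminary definitions

To allow arbitrary features, we call any finitely supported distribution $\mu$ over tuples $(s,y_1,\dots,y_n)$ an *occupancy state*. Agent $i$ knows its *label* $y_i$. Labels of different agents are regarded as distinct. The *dimension* of $\mu$ is the total number of labels that occur in its support. A *relabeling* $\phi=(\phi_1,\dots,\phi_n)$ replaces each $y_i$ by $\phi_i(y_i)$, giving an occupancy state $\phi\mu$.

A decision rule $\pi$ maps each agent's labels to its actions. Let $r(\mu,\pi)$ be its expected reward. Let $\mu P^\pi$ be the next occupancy state, in which each label is extended by the new observation. The backup operator is

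$$(\mathcal Bw)(\mu)=\max_\pi\,\{r(\mu,\pi)+w(\mu P^\pi)\},$$

and the optimal values satisfy $v^T=0$ and $v^t=\mathcal Bv^{t+1}$.

Let $\mathcal V_h$ be the set of optimal value functions of all $h$-step, $n$-agent Dec-POMDPs on $S$ whose rewards have range at most $\|r\|$ at each step. Their actions, observations, dynamics and rewards may depend on the step. Thus $\mathcal V_0=\{0\}$, and $\mathcal B$ maps $\mathcal V_h$ into $\mathcal V_{h+1}$. Every $w\in\mathcal V_h$ is convex and satisfies

$$w(\phi\mu)\le w(\mu),\qquad |w(\mu)-w(\mu')|\le h\|r\|\,d(\mu,\mu'). \tag{1}$$

Indeed, $w$ is a maximum of expectations of returns with range at most $h\|r\|$, and the agents can apply $\phi$ themselves.

### 3.2 Formulation and properties

A *point* is a pair $(\mu,u)$ consisting of an occupancy state and a real number. A function $w$ *respects* the point if $w(\mu)\le u$. Given finite sets of points $\mathcal P^0,\dots,\mathcal P^{T-1}$, put $\bar v^T=0$ and

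$$\bar v^t(\mu)=\sup\{w(\mu):w\in\mathcal V_{T-t}\text{ respects every point of }\mathcal P^t\}. \tag{2}$$

Any interpolation rule that is valid for all of $\mathcal V_{T-t}$ returns at least $\bar v^t(\mu)$. This includes sawtooth and convex-hull interpolation, and their combinations with (1). It also includes merging probabilistically equivalent histories, because private randomization undoes such a merge.

**Definition 1.** The sets $\mathcal P^t$ form a *certificate* if every $(\mu,u)\in\mathcal P^t$ satisfies $u\ge(\mathcal B\bar v^{t+1})(\mu)$. Its *gap* is $\bar v^0(b^0)-v^0(b^0)$.

For example, the usual MDP bound is a certificate with $|S|$ *corner points* per step. Each is a point mass on one state, paired with that state's fully observable value.

FB-HSVI starts from this bound and adds at most one backed-up point per step in each trial. Adding points can only decrease (2), so all the points it has ever stored form a certificate. If it stops with tolerance $\epsilon$, this certificate has gap at most $\epsilon$. A lower bound on the number of points at one step is therefore, up to an additive $|S|$, a lower bound on its number of trials.

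**Lemma 1.** *In any certificate, $v^t$ respects $\mathcal P^t$. If $w\in\mathcal V_{T-t}$ respects $\mathcal P^t$, then $\bar v^0(b^0)\ge(\mathcal B^tw)(b^0)$.*

*Proof.* Suppose $w\in\mathcal V_{T-l}$ and $w\le\bar v^l$, with $l\ge1$. By monotonicity of $\mathcal B$ and Definition 1, the function $\mathcal Bw\in\mathcal V_{T-l+1}$ respects $\mathcal P^{l-1}$. Hence $\mathcal Bw\le\bar v^{l-1}$. Iterate from $w=0$ at step $T$ for the first claim, and from the given $w$ at step $t$ for the second. □

### 3.3 Certificates from blocks of histories

The following construction divides each agent's histories into classes. It stores occupancy states conditioned on all agents being in the same class.

**Theorem 1.** *Let $0<\alpha<1$ and $1\le t<T$, and put $m=\lfloor1/\alpha\rfloor$ and $\tau=\lfloor t/2\rfloor$. Every Dec-POMDP has a certificate with gap at most*

$$G=(1-\psi_n(\alpha))(T-t)\|r\|$$

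*that has at most $\Pi_l$ points at each step $l<t$, and at most*

$$|S|+(m+1)\,\Pi_l^{\alpha+2^{1-\tau}}$$

*points at each step $l\ge t$. The latter points have dimension at most $(\alpha+2^{-\tau})H_l$.*

*Proof.* Adding a constant to the rewards changes no gaps, so assume that they lie in $[0,\|r\|]$.

*Classes.* Fix a joint policy $\sigma$ of length $\tau$. Independently for each agent, put its $|Z_i|^\tau$ histories in random order. Use this order to fill classes $1,\dots,m+1$ in turn, each of capacity $\lceil\alpha|Z_i|^\tau\rceil$. Let $p_{ij}$ be the fraction of agent $i$'s histories in class $j$. The components of any given joint history all land in the same class with probability $\sum_j\prod_ip_{ij}$.

Each sequence $(p_{ij})_j$ is nonincreasing, and its partial sums dominate those of $p^*=(\alpha,\dots,\alpha,1-m\alpha)$. By summation by parts, replacing it with $p^*$ cannot increase its inner product with a nonnegative nonincreasing sequence. Replacing the $n$ factors one at a time gives

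$$\sum_j\prod_ip_{ij}\ge\sum_j(p_j^*)^n=\psi_n(\alpha).$$

Let $E_j$ be the event that every agent's first $\tau$ observations lie in its class $j$. By averaging, we can fix classes for each $\sigma$ such that $\sum_j\Pr_\sigma(E_j)\ge\psi_n(\alpha)$.

*Points at steps $l\ge t$.* Store the corner points. Also store $\eta^l(\cdot\mid E_j)$ with its exact value, for every policy, its occupancy state $\eta^l$, and each of its events $E_j$ of positive probability. Every successor of such a conditional state is again of this form, so Definition 1 holds at these steps.

A conditional state is determined by $\sigma$, by $j$, and by the actions taken at histories that extend class $j$. At each length from $\tau$ onward, these histories form at most a fraction $\alpha+2^{-\tau}$ of each agent's histories. This proves the dimension bound. It also bounds the number of conditional states by $(m+1)\Pi_\tau\Pi_l^{\alpha+2^{-\tau}}$. Since $l\ge2\tau$, we have $\Pi_\tau\le\Pi_l^{2^{-\tau}}$, which gives the stated count.

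*The gap.* Let $\eta$ be reachable at step $t$. Write it as a mixture of its conditional states and of point masses outside $\bigcup_jE_j$. Convexity and (1) give

$$\bar v^t(\eta)\le\sum_j\eta(E_j)\,v^t(\eta(\cdot\mid E_j))+G .$$

The sum is at most $v^t(\eta)$, because each agent can follow the optimal continuation for its own class and rewards are nonnegative.

At each step $l<t$, store every reachable $\eta^l$ with value $v^l(\eta^l)+G$. These points satisfy Definition 1, and the gap is at most $G$. □

## 4 A matching lower bound

We now show that no choice of points or features improves on Theorem 1 in the worst case.

**Theorem 2.** *For every $n\ge2$, $0<\alpha<1$ and $\delta>0$, there is an $n$-agent Dec-POMDP with rewards in $\{0,1\}$ and $\|r\|=1$ such that the following holds for all $1\le t<T$. If a certificate has at most $\Pi_t^\alpha$ points of dimension greater than $\alpha H_t$ at step $t$, then its gap is at least*

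$$(1-\psi_n(\alpha)-\delta)(T-t).$$

*Points of smaller dimension, and points at other steps, are unrestricted.*

In the model below, each agent writes a function of its history into a register. We show that a stored point helps to bound the resulting occupancy state only if it yields a short description of more than an $\alpha$ fraction of the written entries. One point can do this for few choices of the entries.

### 4.1 The hard Dec-POMDP

Choose $\xi>0$ so small that $\beta=\alpha+4\xi$ satisfies

$$\beta<1,\qquad \psi_n(\beta)+(n+5)\xi\le\psi_n(\alpha)+\delta. \tag{3}$$

We use the following theorem of Gabber and Galil [1981], in the form given by Hoory *et al.* [2006, Theorem 8.2]. Consider the maps sending $(x,y)$ to $(x+2y,y)$, $(x+2y+1,y)$, $(x,y+2x)$ and $(x,y+2x+1)$, together with their inverses. For every modulus, the 8-regular graph they define on pairs of residues has second eigenvalue at most $5\sqrt2<8$.

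Add eight identity maps and take all compositions of a sufficiently large fixed length. This gives a list of $K\ge1/\xi$ maps $\gamma_k(\omega)=L_k\omega+o_k$, with $L_k\in SL_2(\mathbb Z)$ and $o_k\in\mathbb Z^2$. For every modulus, these maps are bijections, and the operator $(\mathsf Af)(\omega)=\frac1K\sum_kf(\gamma_k(\omega))$ satisfies

$$\|\mathsf Af\|_2\le\xi^2\|f\|_2\quad\text{whenever }\sum_\omega f(\omega)=0. \tag{4}$$

Next choose an integer $b\ge2$ with $(1-b^{-2})^{-1}<1+\xi$. Finally choose a large integer $q$. The requirements on $q$ appear below, and none depends on $t$ or $T$.

**States.** For each agent $i$, the state contains:

- a *key* $k_i\in[K]$, which never changes;
- a *carry* $\kappa_i\in\mathbb Z^2$, initially $o_{k_i}$;
- a *register* $c_i\in\{0,\dots,q-1\}$, initially $0$.

The keys are initially independent and uniform.

**Observations.** Every agent has observation set $Z=\{0,\dots,b-1\}^2$. At each step, nature draws one uniform digit $\zeta\in Z$. Agent $i$'s observation $z_i\in Z$ and next carry $\kappa_i'$ are defined by

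$$L_{k_i}\zeta+\kappa_i=z_i+b\kappa_i'.$$

Let $C_0$ be at least every $\|o_k\|_\infty$ and every $\|L_k\|_\infty+1$. If $\|\kappa_i\|_\infty\le C_0$, then $\|\kappa'_i\|_\infty\le((b-1)C_0+C_0)/b=C_0$. We restrict the carries to this range, so $S$ is finite.

Read a history of length $t$ in base $b$, least significant digit first. It is then an element of $\Omega=(\mathbb Z/b^t\mathbb Z)^2$, and

$$\theta_i=\gamma_{k_i}(\omega), \tag{5}$$

where $\omega\in\Omega$ is formed from nature's digits. The *center* $\omega$ is uniform and independent of the keys, whatever the agents do.

**Actions.** A *box* is a subset of $[n]\times[K]$ with at most $\beta nK$ elements. An action of agent $i$ has three parts:

- a value $c_i'$, which becomes the next content of its register;
- a set of guesses $G_i\subseteq[K]$ with $|G_i|\le\xi K$;
- a function $F_i$ from keys to boxes.

Thus $|A_i|=qJ$, where $J$ does not depend on $q$.

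**Rewards.** The reward is $1$ if $c_i\in\{0,c_i'\}$ for every $i$ and at least one of the following conditions holds. Otherwise it is $0$.

- (GUESS) $k_i\in G_i$ for some $i$.
- (AGREE) The boxes $F_1(k_1),\dots,F_n(k_n)$ are equal and contain all the pairs $(i,k_i)$.

Let $\rho_l$ be the largest probability of (GUESS) or (AGREE) that a policy can achieve at step $l$. It is attained by a choice of guesses and boxes at that step alone.

**Lemma 2.** *For every $l$, we have $\rho_l\le n\xi+\psi_n(\beta)$.*

*Proof.* By (5), $k_i$ is uniform given $\theta_i$. Hence (GUESS) has probability at most $n\xi$.

Now condition on $\omega$. The box that agent $i$ names is then a function of $k_i$ alone. For a box $\Lambda$, let $p_{i\Lambda}$ be the fraction of keys $k$ for which agent $i$ names $\Lambda$ and $(i,k)\in\Lambda$. Put $p_\Lambda=\frac1n\sum_ip_{i\Lambda}$. Then $p_\Lambda\le\beta$ and $\sum_\Lambda p_\Lambda\le1$. Since the keys are independent, (AGREE) has probability

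$$\sum_\Lambda\prod_ip_{i\Lambda}\le\sum_\Lambda p_\Lambda^n\le\psi_n(\beta).$$

The first inequality is AM–GM. The second holds because this convex, increasing sum is largest when as many $p_\Lambda$ as possible equal $\beta$ and one more takes the remainder. □

Fix $1\le t<T$. Put $N=|\Omega|=b^{2t}$ and $M=nN/b^2$, so that $H_t=nN$. A *table* $x=(x_1,\dots,x_n)$ consists of maps $x_i:Z^{t-1}\to\{0,\dots,q-1\}$. It has $M$ entries. By the choice of $b$, for large $q$ we have

$$\Pi_t^\alpha\le(qJ)^{\alpha M/(1-b^{-2})}\le q^{(\alpha+\xi)M}. \tag{6}$$

Consider the policy that chooses its guesses and boxes optimally, writes $0$ before step $t-1$, and writes according to $x$ at step $t-1$. It earns $\rho_l$ at every step $l<t$. Let $\eta_x$ be its occupancy state at step $t$. Every tuple in the support of $\eta_x$ satisfies (5) for some $\omega$, and also

$$c_i=x_i(\theta_i^-), \tag{7}$$

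where $\theta_i^-$ is $\theta_i$ without its last observation.

For any occupancy state $\mu$, define

$$g(\mu)=\max_\pi r(\mu,\pi),\qquad p_x(\mu)=\max_\phi\,(\phi\mu)(\operatorname{supp}\eta_x).$$

An action that earns a reward keeps earning it when repeated. Therefore

$$v^t(\mu)\ge(T-t)\,g(\mu). \tag{8}$$

### 4.2 How many tables one point can serve

The central estimate places no restriction on the dimension of $\mu$.

**Proposition 1.** *If $q$ is large enough, then for every $t$ and every occupancy state $\mu$, the fraction of tables $x$ satisfying*

$$p_x(\mu)>g(\mu)+5\xi \tag{9}$$

*is at most $q^{-(\alpha+2\xi)M}$. If $\mu$ has dimension at most $\alpha nN$, no table satisfies (9).*

We prove it after three lemmas. We view a tuple $(s,y_1,\dots,y_n)$ as an *edge* joining its $n$ labels. Repeated tuples in a multiset count as distinct edges.

#### Bounding the degree

Put $C=\lceil\xi^{-2}(1+n\ln(qJ))\rceil$ and $D=\lceil2nC/\xi\rceil$, so that $D=O(\log q)$. An edge of a multiset is *light* if each of its labels occurs in at most $D$ edges.

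**Lemma 3.** *For every $\mu$ there is a finite multiset of edges, with uniform distribution $\nu$, such that:*

1. *$g(\nu)\le g(\mu)+\xi$;*
2. *$p_x(\nu)\ge p_x(\mu)-\xi$ for every $x$;*
3. *the light edges have mass at least $1-\xi$.*

*Proof.* Let $Q$ be an integer at least the dimension of $\mu$. Split each label $y$, of marginal probability $\mu(y)$, into $\lceil Q\mu(y)\rceil$ copies. Generate an edge by sampling from $\mu$ and independently replacing each label with a uniform copy of it. Each agent has at most $2Q$ copies, and each copy appears with probability at most $1/Q$. Draw $CQ$ independent edges in this way.

A decision rule on copies is a randomized rule on the original labels, so its expected reward is at most $g(\mu)$. There are at most $(qJ)^{2nQ}$ such rules. By Hoeffding's inequality, property 1 fails with probability at most

$$(qJ)^{2nQ}e^{-2\xi^2CQ}\le e^{-2Q}.$$

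Merging the copies turns $\nu$ into an empirical distribution of $\mu$. As $Q\to\infty$, this is within Hajnal distance $\xi$ of $\mu$ with probability tending to one. In that case property 2 holds for all $x$.

Each label of a given edge occurs in at most $C$ other edges in expectation. By Markov's inequality, the edge fails to be light with probability at most $nC/D\le\xi/2$. Hence property 3 fails with probability at most $1/2$.

For large $Q$, the three failure probabilities sum to less than one. □

#### Extracting a core

The *ports* of an edge are its $n$ triples $(i,y_i,k_i)$. The *type* of such a port is $(i,k_i)$. Put $\ell=\lceil2nK/\xi\rceil$.

A *witness* is a set of at most $nK\ell$ edges that is connected through shared ports and has more than $\beta nK$ types. A *core* is a possibly empty set of edges with two properties:

- every label occurring in the set has more than $\xi K$ ports in the set;
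- every edge of the set belongs to a witness contained in the set.

A set of edges *fits* $x$ if a single relabeling maps all of them into $\operatorname{supp}\eta_x$. The next lemma says that the agents can earn the reward on nearly all of a fitting set, apart from a core.

**Lemma 4.** *Let $\nu$ be any distribution on a finite multiset of edges, and let $E$ be a set of these edges that fits $x$. Then $E$ contains a core $E^*$ with*

$$\nu(E)\le g(\nu)+\xi+\nu(E^*).$$

*Proof.* We construct a decision rule. Let $\phi$ be a relabeling under which $E$ fits $x$. A label $y$ of agent $i$ that occurs in $E$ writes $x_i(\phi_i(y)^-)$. By (7), the register condition then holds on all of $E$.

Starting from $E$, apply the following operations until neither is possible.

- If a label that still occurs has at most $\xi K$ remaining ports, let it guess the keys of these ports, and delete its remaining edges.
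- If a remaining edge belongs to no witness among the remaining edges, move it to a set $E'$.

What remains is a core $E^*$. Every edge deleted by the first operation satisfies (GUESS).

The set $E'$ contains no witness. Otherwise, consider the first edge of that witness to be moved. The whole witness was still present at that time, so the move was not allowed.

Form a graph on the ports of $E'$, joining two ports when they lie in a common edge of $E'$. For a port $p$, let $\Lambda_j(p)$ be the set of types of the ports within distance $j$ of $p$. If $j\le\ell$, then $\Lambda_j(p)$ is a box. Otherwise, taking one shortest path from $p$ to each type in $\Lambda_j(p)$ would give a witness in $E'$.

Let $e\in E'$ and fix one of its ports $p$. For $j\ge1$, every port $p'$ of $e$ satisfies

$$\Lambda_{j-1}(p)\subseteq\Lambda_j(p')\subseteq\Lambda_{j+1}(p).$$

The chain $\Lambda_0(p)\subseteq\Lambda_1(p)\subseteq\cdots$ increases at most $nK$ times. So, for all but at most $2nK$ values of $j$, all ports of $e$ have the same set $\Lambda_j$. That set contains all the types of $e$.

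By averaging, there is one $j\in[\ell]$ for which the exceptional edges have mass at most $2nK/\ell\le\xi$. Let label $y$ of agent $i$ choose $F_i(k)=\Lambda_j(i,y,k)$ whenever $(i,y,k)$ is a port of $E'$. Then (AGREE) holds on $E'$ except on mass at most $\xi$.

Complete the decision rule arbitrarily. It earns at least $\nu(E)-\nu(E^*)-\xi$. □

#### Exploring a core

A core may be far larger than $\Omega$. Expansion nevertheless lets us reach many distinct histories using only $O(N)$ of its edges. Under a relabeling $\phi$, the *image* of a label $y$ of agent $i$ is $(i,\phi_i(y))$.

**Lemma 5.** *Suppose $\phi$ maps a core $E^*$ into $\operatorname{supp}\eta_x$, and let $e\in E^*$. There is a set $\Gamma\subseteq E^*$ that contains $e$, is connected through shared labels, has at most $2n^2K^2\ell N$ edges, and whose labels have at least $(\alpha+3\xi)nN$ distinct images.*

*Proof.* By (5), any port $(i,y,k)$ of an edge determines that edge's center, namely $\gamma_k^{-1}(\phi_i(y))$. All edges of a witness therefore have the same center.

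Start with $\Gamma=\{e\}$. While some label $y$ in $\Gamma$ has an unmarked image, mark that image. Then, for each port of $y$ in $E^*$, add to $\Gamma$ a witness in $E^*$ that has this port. There are at most $nN$ rounds, and each adds at most $K\cdot nK\ell$ edges. The set $\Gamma$ stays connected, and the size bound follows.

Let $U\subseteq[n]\times\Omega$ be the final set of images, and put $U_i=\{\theta:(i,\theta)\in U\}$. Let $W$ be the set of centers of the added witnesses. Define

$$I=\bigl|\{(i,k,\omega):\omega\in W,\ \gamma_k(\omega)\in U_i\}\bigr|.$$

Each image was marked at a label with more than $\xi K$ ports. Each center in $W$ has a witness in $\Gamma$ with more than $\beta nK$ types. Hence

$$I\ge\xi K|U|>0,\qquad I\ge\beta nK|W|. \tag{10}$$

Split each indicator $\mathbf 1_{U_i}$ into its constant and mean-zero parts. Then (4) and Cauchy–Schwarz give

$$I=K\sum_i\langle\mathbf 1_W,\mathsf A\mathbf 1_{U_i}\rangle\le\frac{K|W||U|}{N}+\xi^2K\sqrt{n|W||U|}.$$

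Substituting (10) and dividing by $I$ yields

$$1\le\frac{|U|}{\beta nN}+\frac{\xi^2}{\sqrt{\beta\xi}}.$$

Thus $|U|/(nN)\ge\beta-\xi=\alpha+3\xi$. □

#### Counting tables

*Proof of Proposition 1.* First suppose that $\mu$ has dimension at most $\alpha nN$. By Lemma 5, no nonempty core in its support fits any table. Lemma 4, applied to a fitting set of mass $p_x(\mu)$, gives $p_x(\mu)\le g(\mu)+\xi$.

For general $\mu$, take $\nu$ from Lemma 3. Say that a light edge is *active* for $x$ if it belongs to a core of light edges that fits $x$.

Suppose $x$ satisfies (9). By Lemma 3, some set $E$ of light edges fits $x$ and has

$$\nu(E)\ge p_x(\mu)-2\xi>g(\mu)+3\xi\ge g(\nu)+2\xi .$$

By Lemma 4, the edges active for $x$ then have mass greater than $\xi$.

Now fix a light edge $e$. We count the tables for which it is active. Each has a set $\Gamma$ of light edges as in Lemma 5.

A light edge shares a label with at most $nD$ edges, itself included. The set $\Gamma$ can be specified by a walk from $e$ around a spanning tree of its edges, padded by staying at $e$ to have $4n^2K^2\ell N$ steps. So there are at most $(nD)^{4n^2K^2\ell N}$ possibilities for $\Gamma$.

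There are $N$ possibilities for the center of $e$. Given this center and $\Gamma$, all images of labels in $\Gamma$ are determined. Indeed, by (5), an edge's center determines the images of its labels, and a label's image determines the center of every incident edge in $\Gamma$.

By (7), the registers on these edges now prescribe entries of $x$. Each entry corresponds to $b^2$ images, so at least $(\alpha+3\xi)M$ entries are prescribed. The fraction of tables for which $e$ is active is therefore at most

$$N(nD)^{4n^2K^2\ell N}\,q^{-(\alpha+3\xi)M}. \tag{11}$$

Recall that $N=b^2M/n$ and $D=O(\log q)$. The factor preceding the power of $q$ in (11) has logarithm $O(M\log\log q)$, with a constant independent of $t$. For large $q$, expression (11) is thus at most $\xi q^{-(\alpha+2\xi)M}$, for all $t$ simultaneously.

This also bounds the expected mass of the active edges for a uniformly random table. Markov's inequality shows that this mass exceeds $\xi$ for at most a fraction $q^{-(\alpha+2\xi)M}$ of the tables. □

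### 4.3 The gap and the optimal exponent

*Proof of Theorem 2.* By Proposition 1 and (6), the tables that satisfy (9) at some point of $\mathcal P^t$ form a fraction at most $q^{-\xi M}<1$. Choose any other table $x$, and define

$$w(\mu)=(T-t)\,(p_x(\mu)-5\xi).$$

This function belongs to $\mathcal V_{T-t}$. It is the value of the problem in which the state is frozen, observations are uninformative, and each agent's action is an element $\theta_i\in\Omega$. The reward at each step is

$$\mathbf 1[(s,\theta_1,\dots,\theta_n)\in\operatorname{supp}\eta_x]-5\xi .$$

For every $(\mu,u)\in\mathcal P^t$, the choice of $x$, inequality (8) and Lemma 1 give

$$w(\mu)\le(T-t)g(\mu)\le v^t(\mu)\le u.$$

Apply the second part of Lemma 1 along the policy that leads to $\eta_x$. Since $p_x(\eta_x)=1$,

$$\bar v^0(b^0)\ge\sum_{l<t}\rho_l+(T-t)(1-5\xi).$$

On the other hand, $v^0(b^0)\le\sum_{l<T}\rho_l$. By Lemma 2, the gap is at least

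$$(T-t)\bigl(1-\psi_n(\beta)-(n+5)\xi\bigr),$$

and (3) completes the proof. □

Theorems 1 and 2 also determine the exponent of the total number of points for a tolerance that does not grow with the horizon.

**Corollary 1.** *Let $0<\epsilon\le1-2^{1-n}$, and let $\alpha_*\in[1/2,1)$ solve*

$$\alpha_*^n+(1-\alpha_*)^n=1-\epsilon .$$

*Every fixed $n$-agent Dec-POMDP has certificates with gap at most $\epsilon\|r\|$ and at most $\Pi_{T-1}^{\alpha_*+o(1)}$ points in total, as $T\to\infty$. For each $0<\alpha<\alpha_*$, there is a fixed $n$-agent Dec-POMDP on which every certificate with gap at most $\epsilon\|r\|$ has more than $\Pi_{T-1}^\alpha$ points, for every $T\ge2$.*

*Proof.* Take $t=T-1$, and note that $\psi_n(\alpha_*)=1-\epsilon$. In Theorem 1, the steps before $t$ contribute at most $2\Pi_{T-2}\le2\Pi_{T-1}^{1/2}$ points. This gives the first claim. For the second, apply Theorem 2 with $0<\delta<\psi_n(\alpha_*)-\psi_n(\alpha)$. □

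For two agents, $\alpha_*=(1+\sqrt{1-2\epsilon})/2$.

## 5 Comparison with Hajnal covers

The regret bound of Dibangoye *et al.* [2013, Theorem 3] charges for the Hajnal distance between an occupancy state and its substitute. To measure what interpolation adds to such substitution, we determine the corresponding covering exponent. Here, distances are taken over states and observation histories, without relabeling.

**Theorem 3.** *Let $0<\alpha<1$. In every $n$-agent Dec-POMDP, the reachable occupancy states at step $t$ can be covered by $\Pi_t^{\alpha+o(1)}$ Hajnal balls of radius $1-\alpha^n$, as $t\to\infty$. For every $\delta>0$, there is a fixed $n$-agent Dec-POMDP in which, for every $t\ge1$, they cannot be covered by $\Pi_t^\alpha$ balls of radius $1-\alpha^n-\delta$.*

*Proof.* Use the random classes from Theorem 1, now fixed so that $\Pr_\sigma(E_1)\ge\alpha^n$. Given a policy, keep its first $\tau$ steps and its actions at histories that extend class 1. Replace all other actions by a default action. The two occupancy states coincide on $E_1$, so their distance is at most $1-\alpha^n$. As before, at most $\Pi_t^{\alpha+2^{1-\tau}}$ modified policies arise.

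For the lower bound, use the model of Section 4.1. Fix the center $\mu$ of a ball. For $\theta\in Z^{t-1}$, call $(i,\theta,c)$ *heavy* if

$$\mu(\theta_i^-=\theta,\ c_i=c)>n\xi/M .$$

There are at most $M/\xi$ heavy triples. The fraction of tables with at least $(\alpha+3\xi)M$ heavy entries $(i,\theta,x_i(\theta))$ is therefore at most

$$2^{M/\xi}q^{-(\alpha+3\xi)M}\le q^{-(\alpha+2\xi)M}$$

for large $q$. By (6), some table $x$ has fewer than $(\alpha+3\xi)M$ heavy entries for every one of the balls.

Fix one ball again. Let $U_i\subseteq\Omega$ consist of the histories whose entry in $x_i$ is heavy, and put $\alpha_i=|U_i|/N$. The mean of the $\alpha_i$ is below $\alpha+3\xi$. The part of $\operatorname{supp}\eta_x$ on which some $\theta_i\notin U_i$ has $\mu$-mass at most $n\xi$. Hence

$$1-d(\eta_x,\mu)\le n\xi+\mathbb E_\omega\prod_i(\mathsf A\mathbf 1_{U_i})(\omega).$$

By (4), $\mathbb E_\omega|\mathsf A\mathbf 1_{U_i}-\alpha_i|\le\xi$. Replacing the factors one at a time and applying AM–GM gives

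$$1-d(\eta_x,\mu)\le2n\xi+(\alpha+3\xi)^n .$$

For small $\xi$, this is less than $\alpha^n+\delta$, so $\eta_x$ lies in none of the balls. □

Table 1 compares the two exponents. They agree to first order for small errors and separate as the error grows.

| Relative error $\epsilon$ | Hajnal cover, $\sqrt{1-\epsilon}$ | Best certificate, $\psi_2^{-1}(1-\epsilon)$ |
|---|---|---|
| 0.01 | 0.99499 | 0.99497 |
| 0.10 | 0.94868 | 0.94721 |
| 0.25 | 0.86603 | 0.85355 |
| 0.50 | 0.70711 | 0.50000 |
| 0.90 | 0.31623 | 0.10000 |

Table 1: Worst-case exponents, in base $\Pi_t$, of the number of points at step $t$ for two agents. Covers have radius $\epsilon$, and certificates have gap $\epsilon(T-t)\|r\|$.

## 6 Conclusion

We determined the worst-case trade-off between the number of stored occupancy states and the accuracy they can certify through interpolation. Conditioning on blocks of histories attains this trade-off. Richer features, points of higher dimension and stronger interpolation rules of the kind captured by (2) cannot improve its exponent. The lower bound needs no complexity assumption.

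The results count points, and do not count the cost of a backup. They also do not cover inferences that inspect the rewards or dynamics outside a backup. Lemma 2 is such an inference, and it bounds the value of our hard models in a few lines. A better worst-case exponent must therefore use information beyond the stored upper bounds and the reward range.

Our hard models are fixed but large, and they grow as $\delta$ decreases. It remains open to determine the exponent for prescribed small action and observation sets, such as those of the standard benchmarks.
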